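\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ws}{W_\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}

\title{Projector Splitting and Alternating Least Squares of Any Rank Converge from a Random Basis under a Small Restricted Isometry Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical low-rank training usually starts from a random basis, while its convergence theory concerns stationary points. We prove that projector splitting integrators find a rank-$k$ target from such a start, at every training rank $r\ge k$, if the loss satisfies a restricted isometry condition with a small constant $\delta$ and the gradient noise is small. The coefficients are initialized by zero. Each substep is either one gradient step with a learning rate matched to the curvature, or a sufficiently long gradient flow; the latter includes alternating least squares. The admissible $\delta$ depends on the ranks, the condition number of the target and the failure probability, but not on the size $m\times n$ of the layer. After $O(\log n)$ steps, the error decays linearly to the noise level. A second error bound needs no condition on the singular values. In noiseless Gaussian matrix sensing with fixed ranks, condition number and failure probability, randomly initialized alternating least squares therefore recovers the target from $O(m+n)$ measurements, without resampling. To our knowledge, earlier results covered only rank one and needed additional logarithmic factors. The proof combines a reflection symmetry of the integrators with Gaussian concentration.
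\end{abstract}

\noindent\textbf{Key words.} Dynamical Low-Rank Training, Projector Splitting Integrator, Alternating Least Squares, Random Initialization, Matrix Sensing

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 65K10, 68T07, 90C26, 60E15

\section{Introduction}

The weights of large machine learning models are often trained in factorized form to save memory, both in fine-tuning \cite{lora} and from scratch \cite{dlrt}. Gradient descent on the factors is sensitive to small singular values. Dynamical low-rank training \cite{dlrt} addresses this with the integrators of dynamical low-rank approximation \cite{kl}. One of them is the projector splitting integrator (PSI) \cite{lo}, whose time integration error does not depend on the singular values \cite{klw}. Kusch, Schotth\"ofer and Walter \cite{ksw} study the PSI as a training method, together with its backward correction (bc-PSI) \cite{beku} and a new augmented version (abc-PSI). Their convergence analysis concerns stationarity of the projected gradient. It leaves open whether training from a random basis finds the weights one is looking for, and how long this takes.

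This question is difficult even in matrix sensing, the standard model problem, where the loss is almost isotropic along low-rank directions. Projector splitting converges locally, independently of the curvature of the manifold \cite{ko}. Alternating least squares (ALS), which is the bc-PSI with substeps run to stationarity, converges after a spectral initialization \cite{jns}, and so does scaled gradient descent \cite{tmc,lh}. Projected gradient descent converges globally, but computes a truncated singular value decomposition (SVD) of a full matrix in each step \cite{zhang}. Guarantees from random starts are available for plain and damped scaled gradient descent with small initial factors \cite{ss,xscm}, and for the exactly isotropic loss \cite{jia,hlz}. For ALS, Lee and St\"oger \cite{ls} proved fast convergence from a random start for a target of \emph{rank one}, using Gaussian measurements whose number is linear in the dimension up to logarithmic factors. Chandrasekher, Lou and Pananjady \cite{clp} also treat rank one, with new samples in each step. We know of no corresponding result for higher rank.

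In this work, we prove convergence from a random basis for every rank. We treat the PSI, the bc-PSI, an abc-PSI that truncates by projection, and ALS. We assume zero initial coefficients and a restricted isometry condition with constant $\delta$, which also ties the learning rate to the curvature. Let the target have rank $k$ and condition number $\kappa$, and fix the failure probability. In the absence of noise, the methods converge linearly after $O(\log n)$ steps if
\[
\delta\le \frac{c}{\kappa\,k^{3/2}\sqrt{\log(2\kappa)}}\ \text{ and } r\ge k,
\qquad\text{or}\qquad
\delta\le \frac{c}{\kappa\,k\sqrt{\log(2k\kappa)}}\ \text{ and } r\ge 2k .
\]
For comparison, the classical condition for ALS with spectral initialization and $r=k$ is $\delta\le c/(\kappa^2k)$ \cite{jns}. Only the initial basis has to be random. The loss need not be quadratic, and batches may be reused. For arbitrary singular values, we bound the error by $\delta$ times the norm of the target, up to a factor that does not depend on the dimensions or the spectrum.

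As in \cite{jns,hp}, we view the iteration as a perturbed power method. The obstacle is that a random basis has overlap about $n^{-1/2}$ with the target. The perturbation is of order $\delta$, which is much larger, and it depends on the basis. We use that the integrators commute with reflections of the columns of the basis. By Gaussian concentration, any set of initial bases that is not extremely unlikely contains two nearly mirrored points. Comparing the runs from these points shows that the perturbation cannot cancel the overlap.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:integrators} describes the integrators. Section~\ref{sec:approach} writes them as one subspace iteration. The error bound and the convergence theorem are proved in Section~\ref{sec:analysis} and applied to matrix sensing in Section~\ref{sec:sensing}.

\section{Background and Notation}\label{sec:background}

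\subsection{Training a Low-Rank Layer}
We train a weight $Y=USV^\top\in\R^{m\times n}$, where $U$ and $V$ have $r$ orthonormal columns and $S$ may be singular. Each substep uses a differentiable batch loss $\ell$, which may change between substeps. The target $\Ws=U_\star\Sigma V_\star^\top$ has rank $k$ with $1\le k\le r$ and singular values $\sigma_1\ge\dots\ge\sigma_k>0$. We set $\sigma_{k+1}=0$ and $\kappa=\sigma_1/\sigma_k$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $s_i(Z)$ for the $i$th largest singular value of $Z$. We also use
\[
\|Z\|_{(r)}=\max\{\langle Z,D\rangle:\ \operatorname{rank}D\le r,\ \|D\|\le1\}.
\]
This norm bounds $\|Z\|_2$, and it bounds $\|ZP\|$ and $\|PZ\|$ for every orthogonal projector $P$ of rank $r$.

\subsection{Gaussian Estimates}
We use three standard facts. First, Borel sets $\mathcal C,\mathcal C'$ at Euclidean distance $d$ satisfy, under the standard Gaussian measure \cite{maurey},
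\begin{equation}\label{eq:maurey}
\Prob(\mathcal C)\,\Prob(\mathcal C')\le e^{-d^2/4}.
\end{equation}
Second, for a standard Gaussian $G\in\R^{l\times r}$ and $x\ge0$, each of the inequalities
\begin{equation}\label{eq:ds}
\|G\|_2\le\sqrt l+\sqrt r+x,\qquad s_r(G)\ge\sqrt l-\sqrt r-x\quad(l\ge r)
\end{equation}
fails with probability at most $e^{-x^2/2}$ \cite[Theorem~II.13]{ds}. Third, for a standard Gaussian $G\in\R^{k\times r}$ and $p=r-k+1$,
\begin{equation}\label{eq:small}
\Prob\big(s_k(G)\le x\big)\le\big(e\sqrt r\,x/p\big)^p .
\end{equation}
For $k\ge2$, see \cite[Proposition~A.3]{hmt}. For $k=1$, this follows from the Chernoff bound $\Prob(\chi_r^2\le yr)\le(ey)^{r/2}$.

\section{Projector Splitting Integrators for Training}\label{sec:integrators}

One training step maps $Y=USV^\top$ to $U_+S_+V_+^\top$. With Euler substeps and learning rate $h$, it consists of a $K$-step and an $L$-step, each followed by a QR decomposition:
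\begin{align*}
K_+&=\big(Y-h\nabla\ell(Y)\big)V, & K_+&=U_+\widehat S,\\
L_+&=\big(\bar Y-h\nabla\ell(\bar Y)\big)^\top U_+, & L_+&=V_+S_+^\top .
\end{align*}
If a factor is rank deficient, its basis is completed arbitrarily. The integrators differ in the starting value $\bar Y$ of the $L$-step.

\subsection{The PSI}
The PSI \cite{lo} applies a backward $S$-step to $Y_K=K_+V^\top$, which gives
\begin{equation}\tag{M1}
\bar Y=Y_K+h\,U_+U_+^\top\nabla\ell(Y_K)VV^\top .
\end{equation}

\subsection{Backward-Corrected Variants}
The bc-PSI \cite{beku,ksw} uses a projection instead:
\begin{equation}\tag{M2}
\bar Y=U_+U_+^\top Y .
\end{equation}
The abc-PSI \cite{ksw} takes the $L$-step in a basis $\widehat U$ whose span contains $U$ and $U_+$. This gives $\widehat U\widehat U^\top(Y-h\nabla\ell(Y))$, which is truncated by an SVD in \cite{ksw}. We consider the variant that truncates by projecting onto the span of $U_+$. It corresponds to
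\begin{equation}\tag{M3}
\bar Y=Y .
\end{equation}

\subsection{Exact Substeps and Alternating Least Squares}
Method (M4) is the bc-PSI in which the substep equations
\[
\dot K=-\nabla\ell(KV^\top)V,\qquad \dot L=-\nabla\ell(U_+L^\top)^\top U_+
\]
are solved exactly over a time $\tau h$. For $\tau=\infty$, each substep minimizes the loss over one factor. For a least squares loss, this is ALS.

\section{The Approach: A Nonlinear Subspace Iteration}\label{sec:approach}

We number the $K$-steps by $t=0,2,\dots$ and the $L$-steps by $t=1,3,\dots$. Let $Y_0$ be the initial weight and $Y_{t+1}$ the result of substep $t$. Let $\bar Y_t$ be the starting value of substep $t$, so $\bar Y_t=Y_t$ for even $t$. Let $P_t$ be the projector onto the basis held fixed in substep $t$. Set $\Pi_tZ=ZP_t$ for even $t$ and $\Pi_tZ=P_tZ$ for odd $t$.

For the current batch loss, define
\[
R(Y)=Y-h\nabla\ell(Y)-\Ws .
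\]
All four methods take the form
\begin{equation}\label{eq:form}
Y_{t+1}=\Pi_t(\Ws+M_t).
\end{equation}
For Euler substeps, $M_t=R(\bar Y_t)$. For (M4), rescaling time gives $\dot Z=-Z+\Pi_t(\Ws+R(Z))$ with $Z(0)=\bar Y_t=\Pi_t\bar Y_t$. Hence
\begin{equation}\label{eq:flow}
M_t=e^{-\tau}(\bar Y_t-\Ws)+\int_0^\tau e^{s-\tau}R(Z(s))\,ds,
\end{equation}
with the limit $M_t=R(Y_{t+1})$ for $\tau=\infty$.

Let $(X_t,N_t)=(\Ws,M_t)$ for even $t$ and $(X_t,N_t)=(\Ws^\top,M_t^\top)$ for odd $t$. By \eqref{eq:form}, the matrix $X_t+N_t$ maps $\range P_t$ into $\range P_{t+1}$. Given $\Omega_0\in\R^{n\times r}$ with the same range as $P_0$, define
\begin{equation}\label{eq:power}
\Omega_{t+1}=X_t\Omega_t+E_t,\qquad E_t=N_t\Omega_t .
\end{equation}
Then $\range\Omega_t\subset\range P_t$, with equality when $\Omega_t$ has full rank. These matrices are used only in the analysis.

If $\Omega_0,\dots,\Omega_t$ have full rank, then $P_s$ and $N_s$ for $s\le t$ depend on $\Omega_0$ only through its range. Therefore, for every orthogonal $J\in\R^{r\times r}$,
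\begin{equation}\label{eq:sym}
\text{the run from }\Omega_0J\text{ produces }\Omega_sJ\text{ and }E_sJ\text{ for }s\le t .
\end{equation}

\section{Error bound and convergence properties}\label{sec:analysis}

We first show that the iteration leaves the region of small overlap. The robust error bound and the convergence theorem then follow by deterministic arguments.

\subsection{Assumptions}
All results of this section concern the methods (M1)--(M4) under the following assumptions, with $0<\delta\le1/100$ and $\nu\ge0$.
\begin{itemize}
\item[(A1)] For every batch loss and all $Y,Y'$ of rank at most $r$,
\[
\|R(Y)-R(Y')\|_{(r)}\le\delta\|Y-Y'\| .
\]
For (M4), in addition, $\tau\ge\log(1/\delta)$.
\item[(A2)] Every batch loss satisfies $\|h\nabla\ell(\Ws)\|_{(r)}\le\nu$.
\item[(A3)] $Y_0=0$, and the initial basis $V$ spans the range of a standard Gaussian $\Omega_0\in\R^{n\times r}$ that is independent of the sequence of batch losses.
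\end{itemize}
We condition on the batch losses from now on. Fix a failure probability $\eta\in(0,1)$, recall $p=r-k+1$, and set
\[
\eps=11(\delta\|\Ws\|+\nu),\qquad \Lambda=\log\frac k\delta,\qquad
\Gamma=\frac{\sqrt{r\,(r+\log(1/\eta))}}{p\,\eta^{1/p}}+\sqrt{k\Lambda},\qquad C_0=2\cdot10^5 .
\]
The number $\Gamma\ge1$ does not depend on $m$, $n$ or the singular values. Constants are not optimized.

\begin{lemma}[Bounds on the perturbation]\label{lem:pert}
Let $\Delta_t=\|Y_t-\Ws\|$. Every run satisfies $\|Y_t\|\le2(\|\Ws\|+\nu)$ and $\|N_t\|_{(r)}\le\eps$. Moreover,
\begin{equation}\label{eq:local}
\|N_t\|_{(r)}\le2\nu+5\delta\max\{\Delta_{t-1},\Delta_t\}\qquad(t\ge1).
\end{equation}
Two runs with the same batch losses satisfy
\begin{equation}\label{eq:lip}
\|N_t-N_t'\|_{(r)}\le\eps\max_{s\le t}\|P_s-P_s'\| .
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app}.

\subsection{Invariants of the Initial Phase}\label{sec:inv}
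Until the end of Section~\ref{sec:escape}, fix an index $j\le k$ with
\begin{equation}\label{eq:gap}
g:=\sigma_j-\sigma_{j+1}\ge C_0\Gamma\eps .
\end{equation}
In \eqref{eq:power}, divide $X_t$ and $N_t$ by $(\sigma_j+\sigma_{j+1})/2$, and rescale $\sigma_i$, $g$ and $\eps$ accordingly. This changes no subspace, and now $\sigma_j=1+g/2$ and $\sigma_{j+1}=1-g/2$. Set
\[
\alpha=\frac{p}{e\sqrt r}\Big(\frac\eta4\Big)^{1/p},\qquad \beta=10\sqrt{r+\log(1/\eta)},\qquad \gamma=550\,\eps .
\]
Then $1\le\beta/\alpha\le109\,\Gamma$. From \eqref{eq:gap}, $g\le2$ and $\eps\ge11\delta\sigma_1$, we obtain
\begin{equation}\label{eq:consts}
\gamma\le\tfrac18,\qquad \gamma\Big(1+\frac\beta\alpha\Big)\le\frac g2,\qquad (12\eps)^{-2}\ge4k\Lambda,\qquad 1\le\sigma_1\le\frac1{11\delta}.
\end{equation}

Let $Q_t=V_\star$ for even $t$ and $Q_t=U_\star$ for odd $t$. We split $\Omega_t=Q_ta_t+w_t$ with $a_t=Q_t^\top\Omega_t\in\R^{k\times r}$. With $\Phi_t=Q_{t+1}^\top E_t$, the iteration becomes
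\begin{equation}\label{eq:split}
a_{t+1}=\Sigma a_t+\Phi_t,\qquad w_{t+1}=(I-Q_{t+1}Q_{t+1}^\top)E_t .
\end{equation}
Let $a_t^+$ consist of the first $j$ rows of $a_t$, and $a_t^-$ of the others. Define a norm $A_t$ on $\R^r$ and a scale $\rho_t$ by
\[
A_t(\xi)=|a_t^+\xi|+\beta|\xi|,\qquad \rho_0=s_r(\Omega_0),\qquad \rho_{t+1}=\min\{s_r(\Omega_{t+1}),\,\eps\rho_t\}.
\]
We call time $t$ \emph{regular} if all unit vectors $\xi\in\R^r$ satisfy
\begin{align}
|a_t^-\xi|&\le A_t(\xi)\le2\beta\delta^{-t},\tag{H1}\\
|w_t\xi|&\le3\rho_t+A_t(\xi),\tag{H2}\\
s_j(a_t^+)&\ge\alpha,\tag{H3}\\
A_{t-1}(\xi)&\le2A_t(\xi)\quad\text{if }t\ge1.\tag{H4}
\end{align}
Condition (H2) is the central one. It says that all combinations of columns with little overlap have comparable length. At a regular time,
\begin{equation}\label{eq:size}
|a_t\xi|\le2A_t(\xi),\qquad |\Omega_t\xi|\le3\rho_t+3A_t(\xi)\qquad(|\xi|=1).
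\end{equation}
Let $\mathcal G_t$ be the set of those $\Omega_0$ for which every time $s\le t$ is regular and satisfies $\rho_s\ge\beta$. On this set, $\Omega_0,\dots,\Omega_t$ have full rank. By \eqref{eq:lip}, the run depends continuously on $\Omega_0$ as long as the ranks are full, so all sets considered below are Borel sets.

\subsection{Comparison of Two Runs}
The next lemma shows that two runs can separate only through the small matrices $a_s$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\Omega_0\in\mathcal G_t$, and mark a second run by primes. For all $\xi\in\R^r$,
\[
|(E_t-E_t')\xi|\le3\eps\,\frac{|\Omega_t\xi|}{\rho_t}\Big((12\eps)^t\|\Omega_0-\Omega_0'\|+\sum_{s=1}^t(12\eps)^{t-s}\|a_s-a_s'\|\Big).
\]
\end{lemma}

\begin{proof}
Let $s<t$ and $|\xi|=1$. Since $\beta\le\rho_{s+1}\le|\Omega_{s+1}\xi|$, we have $A_{s+1}(\xi)\le2|\Omega_{s+1}\xi|$. With \eqref{eq:size}, (H4) and $\rho_s/\rho_{s+1}\ge1/\eps\ge12$, this gives
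\[
|\Omega_s\xi|\le3\rho_s+12|\Omega_{s+1}\xi|\le4\frac{\rho_s}{\rho_{s+1}}|\Omega_{s+1}\xi| .
\]
Thus $\|\Omega_s\Omega_{s+1}^\dagger\|_2\le4\rho_s/\rho_{s+1}$, where $\dagger$ denotes the pseudoinverse.

For $s\le t$, put $d_s=\max_{i\le s}\|(\Omega_i-\Omega_i')\Omega_i^\dagger\|$. The projectors $P_i=\Omega_i\Omega_i^\dagger$ and $P_i'$ have equal rank, and $(I-P_i')\Omega_i'=0$. Hence
\[
\|P_i-P_i'\|=\sqrt2\,\|(I-P_i')P_i\|\le\sqrt2\,d_s\qquad(i\le s).
\]
From $E_s-E_s'=(N_s-N_s')\Omega_s+N_s'(\Omega_s-\Omega_s')$ and Lemma~\ref{lem:pert}, we get
\begin{equation}\label{eq:Ediff}
\|(E_s-E_s')\Omega_s^\dagger\|\le3\eps d_s .
\end{equation}
For $s<t$, equation \eqref{eq:split} now yields
\begin{align*}
\rho_{s+1}\|(\Omega_{s+1}-\Omega_{s+1}')\Omega_{s+1}^\dagger\|
&\le\|a_{s+1}-a_{s+1}'\|+\rho_{s+1}\|(E_s-E_s')\Omega_s^\dagger\|\,\|\Omega_s\Omega_{s+1}^\dagger\|_2\\
&\le\|a_{s+1}-a_{s+1}'\|+12\eps\rho_sd_s .
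\end{align*}
As $\rho_{s+1}d_s\le\eps\rho_sd_s$, the right-hand side also bounds $\rho_{s+1}d_{s+1}$. Solve this recursion, starting from $\rho_0d_0\le\|\Omega_0-\Omega_0'\|$, and insert the result into \eqref{eq:Ediff} with $s=t$.
\end{proof}

\subsection{The Reflection Argument}
The direct bound $|E_t\xi|\le\eps|\Omega_t\xi|$ is initially of order $\eps\sqrt n$. We now show that Lipschitz functions of $E_t\xi$ vary much less between directions $\xi$ of small overlap.

\begin{lemma}[Exchange of columns]\label{lem:exch}
Fix $t\ge0$, unit vectors $\xi,\xi'$ with $\langle\xi,\xi'\rangle\le0$, and a real $1$-Lipschitz function $\varphi$. Let $\mathcal F$ be the set of those $\Omega_0\in\mathcal G_t$ with
\begin{equation}\label{eq:bad}
\varphi(E_t\xi)-\varphi(E_t\xi')>200\,\eps A,\qquad A:=A_t(\xi)+A_t(\xi').
\end{equation}
Then $\Prob(\mathcal F)\le\exp\big(2t^2kr\Lambda-(1+t^2k\Lambda)\beta^2/8\big)$.
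\end{lemma}

\begin{proof}
The proof has three steps.
\begin{enumerate}
\item \emph{Cells.} On $\mathcal G_t$, (H1) and \eqref{eq:size} give $\|a_s\|\le4\sqrt k\,\beta\delta^{-s}$. For $s\ge1$, this ball in $\R^{k\times r}$ can be covered by $(1+16\sqrt k\,\delta^{-s})^{kr}\le e^{2skr\Lambda}$ balls of radius $\beta/2$. Hence $\mathcal F$ is a union of at most $e^{2t^2kr\Lambda}$ cells, on each of which every one of $a_1,\dots,a_t$ varies by at most $\beta$.

Put $D=\beta(12\eps)^{-t}$. Since $x^t\ge1+t^2x/4$ for $x\ge4$ and integers $t\ge0$, \eqref{eq:consts} gives $D^2\ge(1+t^2k\Lambda)\beta^2$. It suffices to show that each cell has probability at most $e^{-D^2/8}$.

\item \emph{A nearly mirrored pair.} Suppose a cell $\mathcal C$ has larger probability. Let
\[
\zeta=\frac{\xi-\xi'}{|\xi-\xi'|},\qquad J=I-2\zeta\zeta^\top,\qquad\text{so that }J\xi=\xi'.
\]
The sets $\mathcal C$ and $\mathcal CJ$ have the same probability. By \eqref{eq:maurey}, there are $\Omega_0,\widetilde\Omega_0\in\mathcal C$ with $\|\Omega_0-\widetilde\Omega_0J\|\le D$.

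\item \emph{Contradiction.} The left-hand side of \eqref{eq:bad} is at most $|E_t\xi|+|E_t\xi'|\le\eps(6\rho_t+3A)$. Thus $A\le\rho_t$ on $\mathcal F$, and \eqref{eq:size} gives $|\Omega_t\xi|\le6\rho_t$.

We apply Lemma~\ref{lem:stab} with $\Omega_0'=\widetilde\Omega_0J$. By \eqref{eq:sym}, $a_s'=\widetilde a_sJ$ and $E_t'\xi=\widetilde E_t\xi'$. Since $|\xi-\xi'|\ge1$, we have $A_t(\zeta)\le A$. Therefore, for $1\le s\le t$,
\[
\|a_s-a_s'\|\le\|a_s-a_sJ\|+\beta=2|a_s\zeta|+\beta\le5A_s(\zeta)\le5\cdot2^{t-s}A,
\]
where we used \eqref{eq:size} and (H4). As $24\eps\le1/2$,
\[
|E_t\xi-\widetilde E_t\xi'|\le18\,\eps(\beta+10A)\le198\,\eps A .
\]
Also $\|\widetilde\Omega_0-\Omega_0J\|\le D$, so exchanging the two runs gives $|\widetilde E_t\xi-E_t\xi'|\le198\,\eps\widetilde A$. Hence
\[
\big[\varphi(E_t\xi)-\varphi(E_t\xi')\big]+\big[\varphi(\widetilde E_t\xi)-\varphi(\widetilde E_t\xi')\big]\le198\,\eps(A+\widetilde A).
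\]
This is impossible, because both runs satisfy \eqref{eq:bad}.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Uniform bounds]\label{lem:unif}
Outside a set of probability at most $\eta/2$, the following holds for every $t$. If $\Omega_0\in\mathcal G_t$, then all unit vectors $\xi,\xi'$ satisfy
\begin{align}
|\Phi_t\xi|&\le\gamma A_t(\xi),\label{eq:kick}\\
|E_t\xi|&\le2|E_t\xi'|+\gamma\big(A_t(\xi)+A_t(\xi')\big).\label{eq:conf}
\end{align}
\end{lemma}

\begin{proof}
Fix $t$ and let $\omega=\delta^t/16$. Choose an $\omega$-net $\mathcal T=-\mathcal T$ of the unit sphere of $\R^r$ with at most $2(3/\omega)^r$ points. Choose also a $\frac12$-net $\mathcal Y$ of the unit sphere of $\R^k$ with at most $5^k$ points. We apply Lemma~\ref{lem:exch} to two families:
\begin{itemize}
\item $\xi\in\mathcal T$, $\xi'=-\xi$ and $\varphi=\langle Q_{t+1}y,\cdot\rangle$ with $y\in\mathcal Y$;
\item $\xi,\xi'\in\mathcal T$ with $\langle\xi,\xi'\rangle\le0$, and $\varphi=|\cdot|$.
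\end{itemize}
There are at most $8(48\delta^{-t})^{2r}\le e^{10r+2rt\Lambda}$ cases. The probability that one of the corresponding sets $\mathcal F$ occurs is at most
\[
\exp\big(-(1+t^2k\Lambda)(\beta^2/8-10r)\big)\le\eta\,e^{-5(1+t)/2}.
\]
The sum over $t\ge0$ is less than $\eta/2$. Outside these sets, all $\xi,\xi'\in\mathcal T$ satisfy
\begin{equation}\label{eq:net}
|\Phi_t\xi|\le400\,\eps A_t(\xi),\qquad |E_t\xi|\le|E_t\xi'|+200\,\eps\big(A_t(\xi)+A_t(\xi')\big).
\end{equation}
The condition $\langle\xi,\xi'\rangle\le0$ could be dropped because the second inequality is even in $\xi'$.

It remains to pass from the net to the sphere. Put $A_{\max}=2\beta\delta^{-t}$, so that $\omega A_{\max}=\beta/8$. By (H1), moving a unit vector to a nearest net point increases $A_t$ by a factor of at most $9/8$. The first inequality in \eqref{eq:net} gives $\|\Phi_t\|_2\le800\,\eps A_{\max}$. For every unit $\xi$, it follows that $|\Phi_t\xi|\le450\,\eps A_t(\xi)+100\,\eps\beta$, which implies \eqref{eq:kick}.

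The second inequality gives, for all unit $\xi,\xi'$,
\[
|E_t\xi|\le|E_t\xi'|+225\,\eps\big(A_t(\xi)+A_t(\xi')\big)+2\omega\|E_t\|_2 .
\]
Maximizing over $\xi$ shows that $\frac78\|E_t\|_2\le|E_t\xi'|+450\,\eps A_{\max}$. Thus the last term is at most $\frac17|E_t\xi'|+129\,\eps\beta$, and \eqref{eq:conf} follows.
\end{proof}

\subsection{Escape from the Random Basis}\label{sec:escape}
For a vector $x$ at time $t$, let $x^+$ be its projection onto the first $j$ columns of $Q_t$, and let $x^-=x-x^+$. Let $\theta_t$ be the smallest $\theta\ge1$ such that $\range P_t$ contains a $j$-dimensional subspace on which $|x^-|\le\theta|x^+|$. If there is no such $\theta$, set $\theta_t=\infty$.

\begin{proposition}[Escape time]\label{prop:escape}
Under (A1)--(A3) and \eqref{eq:gap}, with probability at least $1-\eta$ there is a time
\[
T\le1+\frac{\log n}{2\log\big(\sigma_j/(2\eps)\big)}\qquad\text{with}\qquad\theta_T\le800\,\Gamma .
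\]
\end{proposition}

\begin{proof}
We show that regularity persists until $\rho_t$ falls below $\beta$.
\begin{enumerate}
\item \emph{Time zero.} Let $u=\sqrt r+\sqrt{2\log(12/\eta)}$, so that $2u\le\beta$. By \eqref{eq:ds} and \eqref{eq:small}, with probability at least $1-\eta/2$,
\[
\sqrt n-u\le\rho_0\le\|\Omega_0\|_2\le\sqrt n+u,\qquad\|a_0\|_2\le2u,\qquad s_k(a_0)\ge\alpha .
\]
Since $s_j(a_0^+)\ge s_k(a_0)$, time $0$ is then regular, and $\rho_0\le\beta\sqrt n$. We work on the intersection of this event with that of Lemma~\ref{lem:unif}.

\item \emph{Conditions (H1), (H3) and (H4).} Let $\Omega_0\in\mathcal G_t$ and $|\xi|=1$. From \eqref{eq:split}, \eqref{eq:kick} and $\gamma\le g/4$,
\[
|a_{t+1}^-\xi|\le\Big(1-\frac g2+\gamma\Big)A_t(\xi)\le(1-\gamma)A_t(\xi)\le A_{t+1}(\xi)\le(\sigma_1+\gamma)A_t(\xi)\le\frac{A_t(\xi)}\delta .
\]
This proves (H1) and (H4) at time $t+1$. If $\xi$ lies in the $j$-dimensional row space of $a_t^+$, then $|a_t^+\xi|\ge\alpha$. By \eqref{eq:consts},
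\[
|a_{t+1}^+\xi|\ge\Big(1+\frac g2-\gamma\Big(1+\frac\beta\alpha\Big)\Big)|a_t^+\xi|\ge\alpha,
\]
which proves (H3).

\item \emph{Condition (H2).} If $\rho_{t+1}=\eps\rho_t$, then \eqref{eq:size} and (H4) give
\[
|w_{t+1}\xi|\le\eps|\Omega_t\xi|\le3\rho_{t+1}+6\eps A_{t+1}(\xi).
\]
Otherwise $\rho_{t+1}=|\Omega_{t+1}\xi'|$ for a unit vector $\xi'$. Then $A_t(\xi')\le2\rho_{t+1}+2\beta$ by (H4), and
\[
|E_t\xi'|\le|w_{t+1}\xi'|+|\Phi_t\xi'|\le\rho_{t+1}+\gamma A_t(\xi').
\]
Now \eqref{eq:conf} yields
\[
|w_{t+1}\xi|\le2\rho_{t+1}+3\gamma A_t(\xi')+\gamma A_t(\xi)\le(2+6\gamma)\rho_{t+1}+8\gamma A_{t+1}(\xi).
\]
In both cases (H2) holds, so time $t+1$ is regular.

\item \emph{Stopping.} Let $T$ be the first time with $\rho_T<\beta$. We have $\rho_t\le\eps^t\beta\sqrt n$ and, in our normalization, $\sigma_j\le2$. This gives the bound on $T$. By induction, time $T$ is regular. For a unit $\xi$ in the row space of $a_T^+$, the vector $x=\Omega_T\xi\in\range P_T$ satisfies $|x^+|\ge\alpha$ and
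\[
|x^-|\le|a_T^-\xi|+|w_T\xi|\le2|x^+|+5\beta\le7\frac\beta\alpha|x^+|\le800\,\Gamma|x^+| .\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Robust Error Bound}
We return to the original scaling. After time $T$, the usual analysis of the noisy power method applies; compare \cite{hp}.

\begin{lemma}[Contraction of the angle]\label{lem:angle}
Assume \eqref{eq:gap}. If $\theta_t\le800\,\Gamma$, then
\[
\theta_{t+1}\le\max\Big\{1,\Big(1-\frac{3g}{4\sigma_j}\Big)\theta_t\Big\},
\]
and $\theta_{t+1}=1$ if $j=k$. If $\theta_t=1$, then
\begin{align}
\|Y_{t+2}-\Ws\|_2&\le2\sigma_{j+1}+3\eps,\label{eq:spec}\\
\|Y_{t+2}-\Ws\|&\le\sqrt2\,\|N_t\|_{(r)}+\|N_{t+1}\|_{(r)}\qquad\text{if }j=k.\label{eq:frob}
\end{align}
\end{lemma}

\begin{proof}
Take $x$ in the subspace that defines $\theta_t$, and let $y=(X_t+N_t)x\in\range P_{t+1}$. Since $\eps(1+\theta_t)\le g/8$,
\[
|y^+|\ge(\sigma_j-g/8)|x^+|,\qquad|y^-|\le(\sigma_{j+1}\theta_t+g/8)|x^+| .
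\]
The claims on $\theta_{t+1}$ follow.

Let $\theta_t=1$, and let $Q_t^+$ consist of the first $j$ columns of $Q_t$. The subspace has a basis $F=Q_t^++F^-$ with $(Q_t^+)^\top F^-=0$, $\|F^-\|_2\le1$ and $\|F\|_2\le\sqrt2$. Since $(X_t+N_t)F$ has its range in $\range P_{t+1}$,
\[
(I-P_{t+1})X_tQ_t^+=-(I-P_{t+1})(X_tF^-+N_tF).
\]
Thus $\|(I-P_{t+1})X_t\|_2\le2\sigma_{j+1}+\sqrt2\,\eps$. If $j=k$, then $X_tF^-=0$ and $\|(I-P_{t+1})X_t\|\le\sqrt2\,\|N_t\|_{(r)}$. Finally, by \eqref{eq:form}, the matrix $Y_{t+2}-\Ws$ or its transpose equals $P_{t+1}N_{t+1}^\top-(I-P_{t+1})X_t$.
\end{proof}

\begin{theorem}[Robust error bound from a random basis]\label{thm:robust}
Let $Y_t$ be generated by one of (M1)--(M4) under (A1)--(A3), with arbitrary singular values of $\Ws$. With probability at least $1-\eta$,
\[
\|Y_t-\Ws\|_2\le22\,C_0\,k\,\Gamma\,(\delta\|\Ws\|+\nu)\qquad\text{for all }t\ge\log n+2k\log(800\,\Gamma)+4 .
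\]
\end{theorem}

\begin{proof}
Put $g_0=C_0\Gamma\eps$. The claimed bound equals $2kg_0$. If no index satisfies \eqref{eq:gap}, then $\sigma_1\le kg_0$, and \eqref{eq:form} gives $\|Y_t-\Ws\|_2\le\sigma_1+\eps\le2kg_0$.

Otherwise, let $j$ be the largest such index. Then $\sigma_{j+1}\le(k-1)g_0$ and $\sigma_j/g\le k$. By Proposition~\ref{prop:escape}, $\theta_T\le800\,\Gamma$ for some $T\le1+\log n$. By Lemma~\ref{lem:angle}, $\theta_t=1$ for all $t\ge T+\frac43k\log(800\,\Gamma)$. Now apply \eqref{eq:spec}.
\end{proof}

\subsection{Convergence to the Target}

\begin{theorem}[Convergence from a random basis]\label{thm:conv}
Let $Y_t$ be generated by one of (M1)--(M4) under (A1)--(A3), and suppose that
\begin{equation}\label{eq:main}
11\,C_0\,\Gamma\,(\delta\|\Ws\|+\nu)\le\sigma_k .
\end{equation}
With probability at least $1-\eta$, for all integers $i\ge0$,
\[
\|Y_t-\Ws\|\le10\max\big\{\nu,\ (26\delta)^i\|\Ws\|\big\}\qquad\text{whenever}\quad t\ge1+\frac{\log n}{2\log\big(\sigma_k/(2\eps)\big)}+3i .
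\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:main} is \eqref{eq:gap} for $j=k$. Let $T$ be the time from Proposition~\ref{prop:escape}. Lemma~\ref{lem:angle} gives $\theta_t=1$ for all $t\ge T+1$. For these $t$, \eqref{eq:frob} and \eqref{eq:local} imply
\[
\Delta_{t+2}\le5\nu+13\delta\max_{|s-t|\le1}\Delta_s\le\max\Big\{10\nu,\ 26\delta\max_{|s-t|\le1}\Delta_s\Big\}.
\]
By \eqref{eq:main}, $\nu\le\|\Ws\|$, so Lemma~\ref{lem:pert} gives $\Delta_s\le6\|\Ws\|$ for all $s$. Induction on $i$ proves the bound for all $t\ge T+3i$.
\end{proof}

\section{Application to Matrix Sensing}\label{sec:sensing}

\subsection{Recovery without Spectral Initialization}
Let $\mathcal A:\R^{m\times n}\to\R^q$ be linear, and consider
\[
\ell(W)=\tfrac12|\mathcal A(W-\Ws)|^2,\qquad h=1 .
\]
The same measurements are used in every substep. The map $\mathcal A$ has the restricted isometry property of order $3r$ with constant $\delta$ if $\big||\mathcal A(D)|^2-\|D\|^2\big|\le\delta\|D\|^2$ for all $D$ of rank at most $3r$.

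\begin{corollary}[Matrix sensing at any rank]\label{cor}
For every $\eta\in(0,1)$ there are constants $c_\eta,C_\eta>0$ with the following property. Define
\[
B=\kappa\,k^{3/2}\sqrt{\log(2\kappa)}\quad\text{if }k\le r<2k,\qquad B=\kappa\,k\sqrt{\log(2k\kappa)}\quad\text{if }r\ge2k .
\]
Suppose $\mathcal A$ has the restricted isometry property of order $3r$ with constant $\delta=c_\eta/B$. Initialize ALS or one of (M1)--(M3) as in (A3). With probability at least $1-\eta$, for every $\epsilon\in(0,1/2)$, the iterates satisfy $\|Y_t-\Ws\|\le\epsilon\|\Ws\|$ after $O(\log(n/\epsilon))$ substeps. The implied constant is absolute.

If $\mathcal A$ has independent $\mathcal N(0,1/q)$ entries and $q\ge C_\eta B^2r(m+n)$, the hypothesis on $\mathcal A$ holds with probability at least $1-2e^{-r(m+n)}$.
\end{corollary}

\begin{proof}
Here $R(Y)=(I-\mathcal A^*\mathcal A)(Y-\Ws)$, so $\nu=0$. Polarization gives
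\[
|\langle(I-\mathcal A^*\mathcal A)D,D'\rangle|\le\delta\|D\|\|D'\|\qquad\text{if }\operatorname{rank}D+\operatorname{rank}D'\le3r,
\]
which implies (A1). The first term of $\Gamma$ is at most $r/p$ times a constant depending on $\eta$. We always have $r/p\le k$, and $r/p\le2$ if $r\ge2k$. For small $c_\eta$, the second term is at most an absolute constant times $\sqrt{k\log(2k\kappa)\log(1/c_\eta)}$. Since $\|\Ws\|\le\sqrt k\,\kappa\sigma_k$, condition \eqref{eq:main} holds once $c_\eta$ is small enough. Now apply Theorem~\ref{thm:conv}.

The last statement is the standard fact that $q\ge C\delta^{-2}r(m+n)$ Gaussian measurements have the restricted isometry property with the stated probability; see \cite[Theorem~2.3]{cp} and its proof.
\end{proof}

For fixed $k$, $r$, $\kappa$ and $\eta$, this requires $O(m+n)$ measurements, which is the order of the number of unknowns. The deterministic part of the corollary applies to every measurement ensemble with the restricted isometry property.

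\subsection{Sharpness of the Escape Time}
Let $m=n$, $k=r=h=1$, $\Ws=e_1e_1^\top$ and $I_\perp=I-\Ws$. Consider
\[
\ell(W)=\tfrac12\|W-\Ws\|^2-\tfrac\delta2(1-W_{11})\langle I_\perp,W\rangle .
\]
Then $R(Y)=\frac\delta2(1-Y_{11})I_\perp-\frac\delta2\langle I_\perp,Y\rangle\Ws$, so (A1) and (A2) hold with $\nu=0$.

Apply (M4) with $\tau=\infty$, and let $\vartheta_t$ be the tangent of the angle between $\range P_t$ and $e_1$. Since $\|Y_{t+1}\|\le2$,
\[
X_t+N_t=x\Ws+yI_\perp,\qquad|x-1|\le\delta,\qquad y=\frac\delta2\Big(1-\frac x{1+\vartheta_t^2}\Big).
\]
As long as $\vartheta_t\ge2$, we therefore have $\vartheta_{t+1}\ge\delta\vartheta_t/3$ and $\|Y_{t+1}-\Ws\|\ge2/\sqrt5$. By Markov's inequality, $1+\vartheta_0^2\ge n/10$ with probability at least $0.9$. On this event, the error stays above $1/2$ for at least
\[
\frac{\log n-O(1)}{2\log(3/\delta)}
\]
substeps. For small $\delta$, the waiting time in Theorem~\ref{thm:conv} is $1+\log n/(2\log(1/(22\delta)))$. The ratio of the two coefficients of $\log n$ tends to one as $\delta\to0$.

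\subsection{Discussion}
Under a restricted isometry condition that does not depend on the size of the layer, projector splitting and ALS need no spectral initialization. The analysis of the initial phase uses only that the perturbation is bounded, is Lipschitz continuous in the projectors, and does not depend on the choice of basis.

Several restrictions remain. Assumption (A1) is not satisfied by general neural network losses, and it excludes single Euler steps with a small learning rate. The SVD truncation and the rank adaptation of \cite{ksw} are not covered. Exact recovery requires $\delta$ to be small relative to $1/\kappa$; only Theorem~\ref{thm:robust} is free of conditions on the spectrum. Finally, we do not claim that the powers of $k$ are optimal. Methods that use an SVD of a full matrix are known to achieve a better dependence on the rank \cite{tmc,lh,zhang}.

\appendix
\section{Proof of Lemma~\ref{lem:pert}}\label{app}

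\begin{proof}
Put $b=\|\Ws\|+\nu$, $\pi_t=\max_{s\le t}\|P_s-P_s'\|$ and $\pi_{-1}=0$. For $Y$ of rank at most $r$, (A1) and (A2) give
\begin{equation}\label{eq:R}
\|R(Y)\|_{(r)}\le\nu+\delta\|Y-\Ws\| .
\end{equation}
In particular, $\|\Ws+R(Y)\|_{(r)}\le2b$ if $\|Y\|\le6b$. We prove by induction that
\begin{equation}\label{eq:ind}
\|Y_t\|\le2b,\qquad\|Y_t-Y_t'\|\le3b\,\pi_{t-1}.
\end{equation}
This is clear for $t=0$. Assume it up to time $t$, and put $D_t=\max\{\Delta_{t-1},\Delta_t\}$, with $D_0=\Delta_0$.

\begin{enumerate}
\item \emph{Starting values.} Except in the $L$-step of (M1), the matrix $\bar Y_t$ is one of $Y_t$, $P_tY_{t-1}$ and $Y_{t-1}$. For odd $t$, we have $P_tY_t=Y_t$ and thus $\|(I-P_t)\Ws\|\le\Delta_t$. In these cases,
\begin{equation}\label{eq:start}
\|\bar Y_t\|\le2b,\qquad\|\bar Y_t-\bar Y_t'\|\le5b\,\pi_t,\qquad\|\bar Y_t-\Ws\|\le2D_t .
\end{equation}
In the $L$-step of (M1), we have $Y_t=P_tY_tP_{t-1}$, so
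\[
\bar Y_t=2Y_t-P_t\big(\Ws+R(Y_t)\big)P_{t-1}=Y_t+P_t\big(Y_t-\Ws-R(Y_t)\big)P_{t-1}.
\]
The first expression gives $\|\bar Y_t\|\le6b$ and $\|\bar Y_t-\bar Y_t'\|\le(6+4+3\delta)b\,\pi_t\le11b\,\pi_t$. The second gives $\|\bar Y_t-\Ws\|\le3D_t+\nu$.

\item \emph{Euler substeps.} Here $M_t=R(\bar Y_t)$. By (A1) and \eqref{eq:R},
\begin{equation}\label{eq:M}
\|M_t\|_{(r)}\le\nu+7\delta b,\qquad\|M_t-M_t'\|_{(r)}\le11\delta b\,\pi_t,\qquad\|M_t\|_{(r)}\le2\nu+5\delta D_t .
\end{equation}

\item \emph{Exact substeps.} The map $Z\mapsto\Pi_t(\Ws+R(Z))$ is a contraction with factor $\delta$ on the range of $\Pi_t$. Hence the flow exists for all times and converges to its unique stationary point, which minimizes the batch loss on this range. By Gronwall's inequality, a bound
\[
f(s)\le e^{-s}f(0)+\int_0^se^{s'-s}\big(c+\delta f(s')\big)\,ds'
\]
implies $f(s)\le\max\{f(0),c/(1-\delta)\}$. Variation of constants gives such a bound for $f=\|Z\|$ with $c=(1+\delta)b$, then for $f=\|Z-Z'\|$ with $c=2b\,\pi_t$, and for $f=\|Z-\Ws\|$ with $c=\|\bar Y_t-\Ws\|+\nu$. With \eqref{eq:start}, we obtain
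\[
\|Z(s)\|\le2b,\qquad\|Z(s)-Z'(s)\|\le5b\,\pi_t,\qquad\|Z(s)-\Ws\|\le\frac{2D_t+\nu}{1-\delta}.
\]
Inserting these bounds into \eqref{eq:flow} and using $e^{-\tau}\le\delta$ proves \eqref{eq:M} also for (M4).

\item \emph{Conclusion.} By \eqref{eq:M}, $\|\Ws+M_t\|_{(r)}\le2b$. Thus \eqref{eq:form} gives $\|Y_{t+1}\|\le2b$ and
\[
\|Y_{t+1}-Y_{t+1}'\|\le2b\,\pi_t+11\delta b\,\pi_t\le3b\,\pi_t .
\]
This proves \eqref{eq:ind}. Since $\nu+11\delta b\le\eps$, the lemma follows from \eqref{eq:M}.\qedhere
\end{enumerate}
\end{proof}

\end{document}
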